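# Querying Incomplete Graphs: Which Path Languages Keep Best and Certain Answers Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over databases with nulls, query rewriting computes certain answers to Boolean combinations of conjunctive queries, and best answers to their unions. We ask how much recursion such queries can tolerate. We work with edge-labelled graphs whose nodes may be nulls, under closed-world semantics and without constraints. Our queries are Boolean combinations of acyclic conjunctive queries whose atoms may also ask for a walk labelled in a given language $L$.

We determine the data complexity of this query language for every regular $L$. With marked nulls, certain and best answers are first-order rewritable if $L$ is finite. They are NL-complete if $L$ is infinite and has a decidable pumping property, which we call loop-boundedness. Otherwise they are coNP-complete and $\mathrm{P}^{\mathrm{NP}[\log n]}$-complete, respectively. Thus $(aa)^*$ and $a^*ba^*$ are tractable, while $(ab)^*$ is hard. On Codd tables every regular language is tractable and, unless $\mathrm{FPT}=\mathrm{W}[1]$, no other language is. All our positive results are rewritings into first-order logic on top of linear Datalog.

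## 1 Introduction

A database with nulls stands for all the databases obtained by giving values to its nulls. The *support* of a tuple is the set of valuations under which it answers a query. A tuple is a *certain answer* if its support contains every valuation, and a *best answer* if its support is maximal under inclusion. Both notions are intractable for first-order queries [Abiteboul et al. 1991; Libkin 2018].

Certain answers are tractable for Boolean combinations of conjunctive queries [Gheerbrant and Libkin 2015], and best answers for unions of conjunctive queries [Libkin 2018]. Gheerbrant, Libkin, Rogova and Sirangelo [2023] turned both results into first-order rewritings. They also gave a Datalog rewriting for certain answers under equality generating dependencies. Their constructions rest on one fact: a conjunctive query has a bounded number of joins, so a bounded number of equalities between database values suffices to make it true.

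In that work recursion appears only in the rewriting. What happens if it appears in the query? For certain answers to Datalog queries without negation nothing changes, since naïve evaluation [Imieliński and Lipski 1984] still computes them. But comparing supports means making one query true while keeping another false, and a recursive query can use arbitrarily many joins.

For instance, take a path of $a$-edges through constants $c_0,\dots,c_n$, and $n$ nulls each carrying a $b$-loop. A walk from $c_0$ to $c_n$ labelled in $(ab)^*$ exists only if all $n$ nulls are placed on the path. We show that, for regular languages, this need to insert many loops is the only source of hardness.

Let $\mathrm{BT}(L)$ be the class of Boolean combinations of acyclic conjunctive queries that may use walks labelled in $L$ as atoms. Our results concern the data complexity of this class. Except in the last item, there are no constraints.

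1. If $L$ is regular and *loop-bounded* (Definition 3.1), certain and best answers to every query in $\mathrm{BT}(L)$ have rewritings into first-order logic on top of linear Datalog. Recursion is needed exactly when $L$ is infinite, and the problems are then NL-complete.
2. For every other regular $L$, with marked nulls, certain answers are coNP-complete and best answers are $\mathrm{P}^{\mathrm{NP}[\log n]}$-complete. Certain answers are hard already for a Boolean combination of $L$-atoms alone.
3. On Codd tables the rewritings work for all regular languages. If $L$ is not regular, both problems are intractable even on Codd tables, unless $\mathrm{FPT}=\mathrm{W}[1]$.
4. With marked nulls, adding one cyclic conjunctive query or one key makes certain answers coNP-complete for every infinite regular $L$.

We know of no earlier tractability result for best answers to a recursive query language. Abiteboul et al. [1991] showed that possible answers to Datalog queries are NP-complete already on Codd tables. Barceló et al. [2014] studied certain answers to positive path queries over incomplete graphs.

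Trichotomies of regular languages are known for simple paths [Bagan et al. 2020] and trails [Martens et al. 2023] in graphs without nulls. Our boundary differs from both. The languages $(aa)^*$ and $a^*ba^*$ are hard for simple paths [Mendelzon and Wood 1995] and easy here, while $(ab)^*$ is easy for trails and hard here.

Section 3 proves the main lower bounds. Section 4 gives the rewritings and their limits.

## 2 Preliminaries

### Incomplete graph databases

A schema is a finite alphabet of binary relation names. A database $D$ is a finite nonempty set of labelled edges, whose nodes come from disjoint infinite sets $\mathsf{Const}$ and $\mathsf{Null}$. Nulls are *marked*: they may occur several times. If each occurs only once, $D$ is a *Codd table*.

A *substitution* $f$ is a partial map from the nulls of $D$ to $\mathsf{Const}$, extended by the identity to the other nodes. We write $f(D)$ and $f(\bar a)$ for the result of applying it. A *valuation* is a substitution defined on all nulls of $D$.

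### Query answering

For a query $Q$ and a tuple $\bar a$ of nodes of $D$, let
$$\mathsf{Supp}(Q,D,\bar a)=\{v \text{ a valuation}\mid v(\bar a)\in Q(v(D))\}.$$
We write $\mathsf{Supp}(\bar a)$ when $Q$ and $D$ are clear. The tuple is *certain* if its support contains all valuations, and *best* if no tuple has a strictly larger support under inclusion. The problems $\mathrm{CertainAnswer}(Q)$ and $\mathrm{BestAnswer}(Q)$ ask these questions on input $(D,\bar a)$.

The notation $D\models Q(\bar a)$ refers to naïve evaluation, which treats nulls as ordinary distinct nodes.

### Query languages

For a language $K$, the *path atom* $K(x,y)$ holds if some walk from $x$ to $y$ has its label in $K$. Walks may repeat nodes and edges.

A *tree query* is a formula $\exists\bar y\,\varphi(\bar x,\bar y)$, where $\varphi$ is a conjunction of path atoms and the atoms between quantified variables form an undirected forest, without loops or parallel edges. Atoms involving a free variable are unrestricted.

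The class $\mathrm{BT}(L)$ consists of the Boolean combinations of tree queries in which every language is either $L$ or finite. The schema may contain letters outside the alphabet $A$ of $L$.

Rewritings are evaluated naïvely and may use the test $\mathit{Null}(x)$. They are first-order (FO) formulas over predicates defined by a *linear* Datalog program, one with at most one intensional atom per rule body. Their data complexity is in NL, because NL is closed under complement [Immerman 1988].

### Languages and complexity classes

Finitely many regular languages are always recognised by one morphism $\mu$ onto a finite monoid $M$. This means that membership of a word $x$ in each of them depends only on its *image* $\mu(x)$.

A problem is complete for a complexity class on $\mathrm{BT}(L)$ if it is in the class for every query and hard for some query. The class $\mathrm{P}^{\mathrm{NP}[\log n]}$ is polynomial time with parallel queries to NP. We use two known results.

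- Deciding whether the chromatic number of a graph is odd is $\mathrm{P}^{\mathrm{NP}[\log n]}$-complete [Wagner 1987].
- Deciding whether a graph partitioned into $k$ independent sets has a $k$-clique is W[1]-complete with parameter $k$ [Fellows et al. 2009].

In our constructions, the inner nodes of an added path or cycle are new constants. Adding a path labelled $\varepsilon$ identifies its ends.

## 3 Complexity of Best and Certain Answers

We begin with the property that separates the easy regular languages from the hard ones.

**Definition 3.1.** A language $L$ is *loop-bounded* if there is a number $k$ with the following property. Whenever $s_0t_1s_1\cdots t_ns_n\in L$ for words $s_i,t_i$, there are exponents $e_1,\dots,e_n\ge0$, at most $k$ of them nonzero, such that
$$s_0\,t_1^{e_1}\,s_1\cdots t_n^{e_n}\,s_n\in L.$$
We call the $t_i$ the *marked factors*. An *obstruction* for $L$ is a quadruple of words $u,s,t,w$ such that, with $T=\{s,t\}^*$,
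$$u(st)^*w\subseteq L\qquad\text{and}\qquad u\,T\,ss\,T\,w\cap L=\emptyset .$$

In an obstruction $s$ and $t$ are nonempty, since otherwise $u(st)^2w$ would lie in $uTssTw$.

**Lemma 3.2.** *A regular language is loop-bounded if and only if it has no obstruction. This property is decidable.*

*Proof.* Given an obstruction, mark the first $n$ copies of $t$ in $u(st)^{n+1}w$. A zero exponent creates a factor $ss$, so all $n$ exponents must be nonzero.

Conversely, suppose that $L$ is not loop-bounded. Call a factorisation of a word of $L$ *rigid* if every choice of exponents containing a zero gives a word outside $L$. There are rigid factorisations with arbitrarily many marked factors. To get one, take a counterexample to the bound $k$, choose exponents that stay in $L$ with as few nonzero ones as possible, and mark the surviving powers. Rigidity is preserved when factors are unmarked, and depends only on the images of the factors.

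Colour each pair $i<j$ by the images of $t_i$, of $t_j$, and of the word strictly between them. By Ramsey's theorem we obtain words $u_0,s,t,w_0$ with $\mu(sts)=\mu(s)$ and a rigid factorisation
$$u_0\,t\,s\,t\cdots s\,t\,w_0$$
with $N=2|M|+2$ marked copies of $t$. Put $u=u_0t$ and $w=stw_0$. Since $\mu(sts)=\mu(s)$, we have $u(st)^*w\subseteq L$.

Suppose that $u\,\alpha\, ss\,\beta\, w\in L$ with $\alpha,\beta\in T$. Keeping their images, we may take $\alpha$ and $\beta$ to be products of fewer than $|M|$ words from $\{s,t\}$. The word then has the form $u_0t^{e_1}st^{e_2}\cdots st^{e_n}w_0$, with $n\le N$ and some $e_i=0$. Replacing a copy of $s$ by $sts$ until $n=N$ contradicts rigidity. So $u,s,t,w$ is an obstruction.

Both conditions on an obstruction depend only on the four images and can be checked in $M$. ∎

**Example 3.3.** The language $(ab)^*$ has the obstruction $u=w=\varepsilon$, $s=a$, $t=b$. The following regular languages have none:

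- finite languages;
- commutative languages, since $u(st)^2w\in L$ gives $ussttw\in L$;
- languages closed under deleting letters, since $u(st)^2w\in L$ gives $ussw\in L$;
- languages recognised by a finite group $G$, since $uw\in L$ gives $us^{2|G|}w\in L$.

Loop-bounded languages are clearly closed under union. They are also closed under concatenation: treat the two parts separately, keeping any marked factor that straddles the cut. So $(aa)^*$, $a^*ba^*$ and $A^*abA^*$ are loop-bounded.

More generally, every language in the largest positive variety omitting $(ab)^*$, identified by Cano Gómez and Pin [2004], is loop-bounded. Indeed, positive varieties are closed under quotients, inverse morphisms and intersections. From an obstruction, the first two operations give two supersets of $(ab)^*$, one avoiding the factor $aa$ and one avoiding $bb$. The quotient of their intersection by $ab$ on both sides is $(ab)^*$.

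Several of our lower bounds use a single unary path query. With new letters $\mathsf b,\mathsf f$ and a finite language $F$, put
$$Q_F(x):=\exists y\ (\mathsf bL\mathsf f\cup F)(y,x).$$
It is equivalent to a union of two tree queries of $\mathrm{BT}(L)$. A pair $(o,o')$ is a certain answer to $Q_F(x)\to Q_F(x')$ exactly when $\mathsf{Supp}(o)\subseteq\mathsf{Supp}(o')$ for $Q_F$. All sans-serif letters below are new.

**Theorem 3.4.** *Let $L$ be regular and not loop-bounded. With marked nulls, $\mathrm{CertainAnswer}$ is coNP-complete and $\mathrm{BestAnswer}$ is $\mathrm{P}^{\mathrm{NP}[\log n]}$-complete on $\mathrm{BT}(L)$.*

*Proof.* The upper bounds are obtained as for FO queries [Libkin 2018]. Guessing a valuation puts certainty and inclusion of supports in coNP. Best answers are then found by comparing all tuples in parallel.

For hardness, take pairs $(\varphi_i,\psi_i)$, $1\le i\le r$, of nonempty CNF formulas, and ask whether some $\varphi_i$ is satisfiable while $\psi_i$ is not. This problem is $\mathrm{P}^{\mathrm{NP}[\log n]}$-hard: let $\varphi_i$ and $\psi_i$ express colourability with $2i-1$ and $2i-2$ colours. We adapt the reduction for paths with forbidden pairs [Gabow et al. 1976].

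Fix an obstruction $u,s,t,w$. A *hook* is a cycle labelled $t$ that starts and ends at a null of its own. The gadget of a formula $\theta$ with clauses $C_1,\dots,C_n$ has constants $p_\theta,q_\theta$, and a constant for each occurrence of a literal, called a *literal node*. It contains:

- paths labelled $us$ from $p_\theta$ to the nodes of $C_1$;
- paths labelled $s$ from each node of $C_i$ to each node of $C_{i+1}$;
- paths labelled $stw$ from the nodes of $C_n$ to $q_\theta$;
- $\mathsf c$-edges between nodes of opposite literals;
- $n$ hooks.

The database $D$ consists of disjoint gadgets for the $2r$ formulas, constants $z,o,o_1,\dots,o_r$, and the following edges:

- a $\mathsf b$-edge from $z$ to each $p_\theta$;
- $\mathsf f$-edges from $q_{\varphi_i}$ to $o_i$, and from $q_{\psi_i}$ to $o$ and to each $o_j$ with $j\neq i$;
- an $\mathsf h$-edge from $z$ to each null, and an $\mathsf h'$-edge back;
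- an $\mathsf e$-edge to $z$ from every constant of $D$ that is not a literal node;
- $\mathsf r$-edges from $z$ to $o,o_1,\dots,o_r$.

Let $F=\{\mathsf{her},\ \mathsf{hch'r}\}$. Call a valuation *clean* if the only constants of $D$ among its values are literal nodes, and no two of these are joined by a $\mathsf c$-edge. Let $U$ be the set of all other valuations. Then $v(D)$ has an $F$-walk to each of $o,o_1,\dots,o_r$ if $v\in U$, and has no $F$-walk otherwise.

Under a clean valuation, a walk over $A$ from $p_\theta$ cannot reach the end of another gadget. If it ends in $q_\theta$, it visits one literal node per clause, and its label is
$$u\,s\,t^{e_1}s\,t^{e_2}\cdots s\,t^{e_n}\,stw .$$
Here $e_i=0$ unless the $i$-th literal node is the value of a null. This word is in $L$ if all $e_i$ equal $1$, and outside $L$ if some $e_i$ is $0$.

Let $W(\theta)$ be the set of clean valuations that give an $L$-walk from $p_\theta$ to $q_\theta$. By the above, it is nonempty exactly when $\theta$ is satisfiable. In that case it contains a valuation lying in no other $W(\theta')$: put one hook on a true literal of each clause of $\theta$, and send the remaining nulls to new constants. For the query $Q_F$ we have
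$$\mathsf{Supp}(o)=U\cup\bigcup_jW(\psi_j),\qquad \mathsf{Supp}(o_i)=U\cup W(\varphi_i)\cup\bigcup_{j\ne i}W(\psi_j).$$
So $\mathsf{Supp}(o)\subseteq\mathsf{Supp}(o_i)$ if and only if $\psi_i$ is unsatisfiable, which proves coNP-hardness. The inclusion is strict if and only if, in addition, $\varphi_i$ is satisfiable.

All other constants have empty support. The valuation sending every null to $z$ supports $o$ but supports no null. Hence only the $o_i$ can be better than $o$, and $o$ fails to be best exactly on positive instances. As $\mathrm{P}^{\mathrm{NP}[\log n]}$ is closed under complement, this completes the proof. ∎

This proof uses extra letters to control where hooks are placed. For certain answers, $L$ can do that job itself.

**Theorem 3.5.** *Let $L\subseteq A^*$ be regular and not loop-bounded. With marked nulls, for some $n$, certain answers over the schema $A$ to*
$$L(x_0,y_0)\ \to\ L(x_1,y_1)\vee\dots\vee L(x_n,y_n)$$
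*are coNP-complete.*

*Proof.* Fix an obstruction $u,s,t,w$, let $T=\{s,t\}^*$, and let $\varphi$ be a CNF formula.

*The graph.* A *stage* is the following sequence of layers: a hub; for each variable, a layer holding its two literals; a hub $m$; a hub $m'$; and for each clause, a layer holding its literals. Chain $|M|$ stages and add a last hub. The first hubs of the stages and this last hub are the $|M|+1$ *boundary hubs*.

A hub $h$ is one constant, and we set $h^-=h^+=h$. A literal $\lambda$ consists of constants $\lambda^-,\lambda^0,\lambda^+$, joined in this order by paths labelled $s$. Add the following:

- a path labelled $s$ from $x^+$ to $y^-$, for all $x,y$ in consecutive layers;
- a cycle labelled $t$ at every hub and at every $\lambda^-$ and $\lambda^+$;
- a path labelled $us$ from a constant $p$ to the first hub, and one labelled $stw$ from the last hub to a constant $q$;
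- as many hooks as there are layers.

Within each stage, join every clause literal $\lambda$ to the opposite literal $\nu$ of a variable layer by a *return link*. This consists of a new constant carrying cycles labelled $s$ and $t$, a path labelled $s$ to it from $\lambda^+$, and a path labelled $s$ from it to $\nu^-$. Every word of $TsTsT$ then labels a walk from $\lambda^+$ to $\nu^-$.

*The atoms.* We evaluate $L(x_0,y_0)$ at $(p,q)$. The other atoms implement *tests* $(X,Y,R)$, where $X,Y$ are sets of nodes and $R$ is a language. With $H$ the set of all hubs, the tests are
$$(\{p\},H,uT),\quad(H,\{q\},Tw),\quad(\{\text{all }\lambda^+\},H,TsT),\quad(H,\{\text{all }\lambda^-\},TsT),$$
together with $(\{m'\},\{m\},TssT)$ for each stage.

Fix finitely many nonempty words representing all images of nonempty words. Take a test and representatives $\alpha,\beta$ with $\alpha R\beta\cap L=\emptyset$. Add a new source with paths labelled $\alpha$ to the nodes of $X$, and a new sink with paths labelled $\beta$ from the nodes of $Y$. Evaluate one atom at this source and sink. When $X=\{p\}$ we instead use $\alpha=\varepsilon$ and source $p$. When $Y=\{q\}$ we use $\beta=\varepsilon$ and sink $q$.

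The number of atoms depends only on $L$. If they are all false in $v(D)$, we have the following replacement property, for contexts $\alpha,\beta$ that are empty or nonempty as just specified:

> If $x$ labels a walk from $X$ to $Y$ in $v(D)$ and $\alpha x\beta\in L$, then $\alpha x'\beta\in L$ for some $x'\in R$.

*If $\varphi$ is satisfiable, the implication is not certain.* Fix a satisfying assignment. In each layer of literals, place a hook on $\lambda^0$ for one true literal $\lambda$. Send the other nulls to new constants. There is now a walk from $p$ to $q$ labelled in $u(st)^*w$.

For each test, all walks from $X$ to $Y$ are labelled in $R$, so its atoms are false. This needs an argument only for walks from $m'$ to $m$. Such a walk uses a return link, and therefore traverses two opposite literals. One of them carries no hook, which produces a factor $ss$.

*If the implication is not certain, $\varphi$ is satisfiable.* Let $v$ falsify it. We first check that hooks cannot connect two distinct constants lying outside the hooks. Let each hook point to the hook containing the value of its null, or to that value if no hook contains it. Every hook has out-degree one, so each connected component of this digraph contains at most one outside constant.

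Hence an $L$-walk from $p$ to $q$ becomes a walk of the null-free part once its hook edges are deleted. In particular, it visits the boundary hubs in order. Two of them are first reached by prefixes with the same image. Split the walk there as $\pi_1\pi_2\pi_3$. The word spelled by $\pi_1\pi_2\pi_2\pi_3$ is also in $L$.

In the stage where it begins, $\pi_2$ traverses a literal of each variable, then $m$ and $m'$, and then a literal of each clause. Suppose that $\varphi$ is unsatisfiable. Then one of these clause literals, $\lambda$, is opposite to one of these variable literals, $\nu$. Factor the word of $\pi_1\pi_2\pi_2\pi_3$ as $\alpha x_1x_2x_3x_4\beta$, where the factors label walks
$$p\xrightarrow{\alpha}m'\xrightarrow{x_1}\lambda^+\xrightarrow{x_2}\text{end of }\pi_2,\qquad \text{start of }\pi_2\xrightarrow{x_3}\nu^-\xrightarrow{x_4}m\xrightarrow{\beta}q .$$
Staying in $L$, replace $x_2$ and then $x_3$ by words of $TsT$. Thanks to the return link, the word between $\alpha$ and $\beta$ now labels a walk from $m'$ to $m$. So it can be replaced by a word of $TssT$. Finally replace $\alpha$ by a word of $uT$ and $\beta$ by a word of $Tw$. We obtain a word of $uTssTw\cap L$, a contradiction. ∎

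We turn to non-regular languages. A *pointed graph* $H$ is a finite directed multigraph with edges labelled by words of $A^2$ and with two distinct nodes $p,q$. Write $x^{-1}L=\{y\mid xy\in L\}$, and put
$$R(H)=\bigcup\{x^{-1}L\mid x\text{ labels a walk from $p$ to $q$ in }H\}.$$
For a word $w$ and a finite set of words $S$, say that $H$ *passes* $(w,S)$ if $w\in R(H)$ and $S\cap R(H)=\emptyset$. The next argument is in the spirit of prime residuals [Denis et al. 2002].

**Lemma 3.6.** *Let $L$ be non-regular. For every $k$, some $(w,S)$ is passed by a pointed graph, but by none with fewer than $k$ edges.*

*Proof.* There are infinitely many residuals $x^{-1}L$ with $|x|$ positive and even, since otherwise there would be finitely many residuals in all. The family $\mathcal R$ of sets $R(H)$, for $H$ with fewer than $k$ edges, is finite. So one such residual $R=x^{-1}L$ is not a union of members of $\mathcal R$.

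Choose $w\in R$ outside all members of $\mathcal R$ contained in $R$. From each other member, put into $S$ one word outside $R$. The path labelled $x$ passes $(w,S)$. If $R(H)\in\mathcal R$ avoids $S$, then $R(H)\subseteq R$, and so $w\notin R(H)$. ∎

We have no bound on the lengths of these words. As in Grohe [2007], a parameterized hypothesis makes such a bound unnecessary.

**Theorem 3.7.** *Let $L$ be non-regular and assume $\mathrm{FPT}\ne\mathrm{W}[1]$. For some finite $F$, neither $\mathrm{BestAnswer}(Q_F)$ nor $\mathrm{CertainAnswer}(Q_F(x)\to Q_F(x'))$ is in PTIME, even on Codd tables.*

*Proof.* Let
$$F=\mathsf hA\mathsf{er}\ \cup\ \mathsf eA\mathsf{h'r}\ \cup\ AA\mathsf cAA\mathsf{er},$$
and suppose that one of the two problems is in PTIME.

Then $Q_F$ can be evaluated on databases without nulls. For best answers, first add a disjoint path labelled in $F$, so that some answer exists. For certain answers, let $x'$ be the first node of that path. Hence passing is decidable. Given $k$, exhaustive search finds $(w,S)$ as in Lemma 3.6 and a passing graph $H$ with the least possible number $\ell\ge k$ of edges.

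Let $G$ be a graph partitioned into $k$ independent sets. Add $\ell-k$ vertices adjacent to all others. We now have parts $V_1,\dots,V_\ell$ and ask for an $\ell$-clique. Build a Codd table $D$ whose constants include the vertices of $G$ and $p,q,z,o,o'$. It contains:

- for each $d\in V_i$, edges $\bot_d\xrightarrow{a}d\xrightarrow{a'}\bot'_d$, where $aa'$ labels the $i$-th edge of $H$;
- $\mathsf c$-edges between distinct non-adjacent vertices;
- an $\mathsf h$-edge from $z$ to each vertex, and an $\mathsf h'$-edge back;
- an $A$-edge from a new constant to $p$, and one from $q$ to another new constant;
- a path labelled $w\mathsf f$ from $q$ to $o$, and paths labelled $\sigma\mathsf f$ from $q$ to $o'$ for all $\sigma\in S$;
- a $\mathsf b$-edge from $z$ to $p$, and an $\mathsf r$-edge from $z$ to $o'$;
- $\mathsf e$-edges in both directions between $z$ and every constant of $D$ other than $p$ and $q$.

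**Claim.** *$G$ has an $\ell$-clique if and only if $\mathsf{Supp}(o)\not\subseteq\mathsf{Supp}(o')$.*

Given a clique, send the nulls of its vertices to the ends of the corresponding edges of $H$, viewing the nodes of $H$ other than $p,q$ as new constants. Send all other nulls to distinct new constants. Since $H$ passes, there is a $\mathsf bL\mathsf f$-walk to $o$ and none to $o'$. No value of a null touches an $\mathsf e$-edge, which excludes the first two parts of $F$. Only vertices of the clique have an incoming or outgoing $AA$-walk, which excludes the third.

Conversely, let $v$ support $o$ but not $o'$. By the first two parts of $F$, every null is sent to $p$, to $q$, or outside $D$. So the walk to $o$ goes from $p$ to $q$ through the two-edge paths of some set $C$ of vertices, and then reads $w\mathsf f$. These paths form a pointed graph with $|C|$ edges. It passes $(w,S)$ because $v$ does not support $o'$. Thus $|C|\ge\ell$.

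Each vertex of $C$ has an incoming $AA$-walk and an outgoing $AA\mathsf{er}$-walk, using the extra edges at $p$ and $q$ where needed. By the third part of $F$, no $\mathsf c$-edge joins two of them. So $C$ is a clique, and the claim holds.

The valuation sending all nulls to $z$ supports $o'$ but not $o$. So if there is no clique, $o$ is not best. If there is one, the valuation built from it supports $o$ and no other node, so $o$ is best.

The table has size polynomial in $|G|$ plus a computable function of $k$. Either algorithm would therefore make the clique problem fixed-parameter tractable. ∎

Figure 1 combines these results with those of the next section.

| $L$ | Certain, marked nulls | Best, marked nulls | Both, Codd tables |
|---|---|---|---|
| finite | FO | FO | FO |
| regular, infinite, loop-bounded | NL-complete | NL-complete | NL-complete |
| regular, not loop-bounded | coNP-complete | $\mathrm{P}^{\mathrm{NP}[\log n]}$-complete | NL-complete |
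| not regular | not in PTIME† | not in PTIME† | not in PTIME† |

*Figure 1. Data complexity on $\mathrm{BT}(L)$ without constraints. † Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$.*

## 4 Query Rewritings for Tractable Languages

We show that in the remaining cases a nonempty support is always witnessed by substituting a bounded number of nulls. We first treat the walks that must exist, and then the queries that must stay false.

### 4.1 A normal form for substitutions: few nulls suffice

Given a colouring of $\mathsf{Const}$, write $g\preceq f$ if $\mathrm{dom}\,g\subseteq\mathrm{dom}\,f$ and, for each $\bot\in\mathrm{dom}\,g$, the constant $g(\bot)$ is a value of $f$ with the same colour as $f(\bot)$. This relation is transitive.

**Lemma 4.1.** *For regular languages $L_1,\dots,L_m$ and a number $\kappa$, there is a number $k$ with the following property. Let $D$ be a database with nodes $p_j,q_j$ for $1\le j\le m$, and colour $\mathsf{Const}$ with $\kappa$ colours. Assume that all $L_j$ are loop-bounded, or that $D$ is a Codd table. Call a substitution $f$ a solution if $f(D)\models L_j(f(p_j),f(q_j))$ for all $j$. Then for every solution $f$ there is a solution $g\preceq f$ with $|\mathrm{dom}\,g|\le k$.*

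*Proof.* We may assume that no solution $g\preceq f$ has a smaller domain than $f$, and we bound $|\mathrm{dom}\,f|$. Let $\mu$ and $M$ recognise all the $L_j$.

*Jumps.* For each $j$, fix a shortest witnessing walk in $f(D)$. It visits each node at most $|M|$ times, since two visits with the same prefix image would allow a shortcut. Choose a preimage in $D$ for each of its edges.

Consider a position of this edge sequence: before the first edge, between two edges, or after the last edge. Its *arrival* is the head of the preceding edge, or $p_j$ if there is none. Its *departure* is the tail of the following edge, or $q_j$ if there is none. Any edge sequence gives a walk from $g(p_j)$ to $g(q_j)$ in $g(D)$, provided that $g$ identifies arrival and departure at every position.

A position is a *jump* if its arrival and departure differ. Their common image under $f$ is then a constant $c$, the *value* of the jump. Each of the two nodes is either $c$ or a null sent to $c$, and at least one is a null. Order the jumps by $j$, and then by position.

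Each constant is the value of at most $m|M|$ jumps. By minimality, each null of $\mathrm{dom}\,f$ takes part in a jump. It therefore suffices to bound the number of values.

*A regular arrangement.* Discard the at most $2m$ values that have a jump at the first or last position of a walk. For the remaining values, null arrivals are heads of edges and null departures are tails of edges.

Choose $N\ge7$ with $N>m|M|$. In the loop-bounded case also require $N\ge5(mk_0+1)$, where $k_0$ is a common bound for the $L_j$ in Definition 3.1.

Suppose that the number of values exceeds a suitable function of $N,m,|M|,\kappa$. Ramsey's theorem for pairs then gives values $c_1,\dots,c_N$ with the same colour and the same number $r$ of jumps, which also satisfy the following. Here $(i,\rho)$ denotes the $\rho$-th jump of value $c_i$.

1. The walk containing $(i,\rho)$, and whether its arrival and its departure are nulls, depend only on $\rho$.
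2. For $i<i'$, the relative order of $(i,\rho)$ and $(i',\rho')$ depends only on $\rho$ and $\rho'$.
3. For $i\neq i'$, the image of the word read between $(i,\rho)$ and $(i',\rho)$ depends only on $\rho$.

**Claim.** *The set $\{1,\dots,r\}$ splits into intervals, called blocks, such that all jumps of one block precede all jumps of the next. The jumps of a block $[\alpha,\beta]$ lie in one walk. They occur in $N$ successive rounds $(i,\alpha),\dots,(i,\beta)$, with $i$ either increasing or decreasing.*

Call $\rho$ and $\rho+1$ *linked* if $(i',\rho+1)<(i,\rho)$ for some $i,i'$, which are necessarily distinct. If $i'<i$, property 2 gives
$$(i',\rho)<(i',\rho+1)<(i,\rho)<(i,\rho+1)\qquad\text{for all }i'<i,$$
so the jumps numbered $\rho$ and those numbered $\rho+1$ both increase with the index. If $i'>i$, both decrease.

Take as blocks the maximal intervals in which consecutive numbers are linked. Each block has a single direction; for a singleton this follows from property 2. In an increasing block with $\alpha<\beta$ we have
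$$(1,\beta)<(2,\beta-1)<\dots<(1+\beta-\alpha,\alpha).$$
By property 2, $(i,\beta)<(i',\alpha)$ whenever $i<i'$, which gives the rounds. The first round lies between $(1,\alpha)$ and $(2,\alpha)$, so by property 1 the block lies in one walk. Decreasing blocks are symmetric. Consecutive blocks are not linked, so they do not overlap. This proves the claim.

We now construct a solution $g\preceq f$ with a smaller domain, which is a contradiction. To *cut* between two jumps means to delete the edges between them. This leaves one position, with the arrival of the first jump and the departure of the second.

*Loop-bounded languages.* Call a block $[\alpha,\beta]$ *closed* if the arrival of $(i,\alpha)$ and the departure of $(i,\beta)$ are both the constant $c_i$. A round of a closed block can be repeated, creating only jumps of value $c_i$. It can also be deleted, leaving no jump in its place.

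In each walk, mark the words read during the rounds of closed blocks. Apply loop-boundedness, and repeat or delete these rounds accordingly. The labels stay in the languages $L_j$, and at most $mk_0$ indices keep a round in some closed block. So there are five consecutive indices that keep none. Rename them $0,1,2,3,4$, and define $g$ from $f$ as follows:

- nulls of value $c_1$ are sent to $c_4$;
- nulls of value $c_3$ are sent to $c_0$;
- nulls of value $c_2$ leave the domain.

Then $g\preceq f$, and its domain is smaller. The only jumps that $g$ can break have value $c_1$, $c_2$ or $c_3$, and they all lie in blocks that are not closed.

Consider such a block. The definition of $g$ is symmetric under $i\mapsto4-i$, so we may assume that the block is increasing.

- Suppose that the arrival of $(i,\alpha)$ is a null. Cut between $(1,\alpha)$ and $(4,\alpha)$. Both sides of the new position are sent to $c_4$. The word between $(0,\alpha)$ and $(4,\alpha)$ has been replaced by the word between $(0,\alpha)$ and $(1,\alpha)$.
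- Otherwise the departure of $(i,\beta)$ is a null. Cut between $(0,\beta)$ and $(3,\beta)$. Both sides of the new position are sent to $c_0$. The word between $(0,\beta)$ and $(4,\beta)$ has been replaced by the word between $(3,\beta)$ and $(4,\beta)$.

In both cases rounds $1,2,3$ disappear, and by property 3 the image of the label is unchanged. Blocks do not overlap, so all these changes can be made together. Hence $g$ is a solution.

*Codd tables.* Now no null is both a head and a tail. We do not repeat or delete closed rounds as above, but cut every block. Rename seven consecutive indices $-1,0,\dots,5$. Define $g$ as before, with two further changes:

- head nulls of value $c_0$ are sent to $c_5$;
- head nulls of value $c_4$ are sent to $c_{-1}$.

This is again symmetric under $i\mapsto 4-i$, so consider an increasing block $[\alpha,\beta]$.

If none of its jumps has a null arrival, all its departures are nulls. Cut between $(0,\beta)$ and $(3,\beta)$ as before. The remaining jumps of rounds $0$ and $4$ involve no head null, so they are unaffected.

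Otherwise, let $\rho$ be the first number in the block with a null arrival. Cut between $(0,\rho)$ and $(5,\rho)$. Both sides of the new position are sent to $c_5$, and the earlier jumps of round $0$ involve no head null. The word between $(-1,\rho)$ and $(5,\rho)$ has been replaced by the word between $(-1,\rho)$ and $(0,\rho)$, which has the same image.

So $g$ is again a solution with a smaller domain. ∎

### 4.2 Keeping tree queries false

The colours in Lemma 4.1 serve to protect the negated queries. The next lemma is the standard tree duality argument [Feder and Vardi 1998]. For a colouring $\chi$ of the nodes of a graph $G$, let $\chi(G)$ be obtained by identifying nodes of equal colour.

**Lemma 4.2.** *For each tree query $q$ with regular languages there is a number $\kappa$ such that, whenever $G\not\models q(\bar b)$, some colouring $\chi$ of $G$ with at most $\kappa$ colours satisfies $\chi(G)\not\models q(\chi(\bar b))$.*

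*Proof.* Replace each occurrence of a free variable $x_i$ by a new quantified variable, required to lie in a unary relation $B_i=\{b_i\}$. The query becomes a forest. Root its trees, and use one unary predicate for each variable and one for each state of an automaton for each atom. The trees can then be evaluated bottom-up by Datalog rules of the forms
$$P(x)\leftarrow P_1(x),\dots,P_n(x)\qquad P(x)\leftarrow a(x,y),P'(y)\qquad P(x)\leftarrow a(y,x),P'(y),$$
where $n\ge0$. The query holds if and only if every root predicate is nonempty.

Colour each node by the set of predicates, including the $B_i$, that hold there in the least fixed point. On $\chi(G)$, interpret each predicate by the colours containing it. Then $B_i$ is $\{\chi(b_i)\}$. All rules are satisfied, because each mentions at most one edge, and every edge of $\chi(G)$ comes from an edge of $G$. So this interpretation contains the least fixed point on $\chi(G)$, and an empty root predicate stays empty. ∎

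**Proposition 4.3.** *Let $Q$ be a Boolean combination of tree queries with regular languages. There is a number $k$ such that the following holds whenever all these languages are loop-bounded or $D$ is a Codd table. If $\mathsf{Supp}(Q,D,\bar a)\ne\emptyset$, then $g(D)\models Q(g(\bar a))$ for some substitution $g$ with $|\mathrm{dom}\,g|\le k$.*

*Proof.* Take $v$ in the support. Each tree query occurring in $Q$ is true or false at $v(\bar a)$ in $v(D)$. Let $\chi$ be the product of the colourings that Lemma 4.2 gives for the false ones, extended arbitrarily to $\mathsf{Const}$.

For each true one, choose a match and lift it to $D$, sending free variables to $\bar a$ and quantified variables to arbitrary preimages under $v$. The atoms give a bounded list of requirements $L_j(p_j,q_j)$, for which $v$ is a solution. Lemma 4.1 gives a solution $g\preceq v$ with bounded domain. The true tree queries therefore remain true at $g(\bar a)$ in $g(D)$.

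Map each constant $c$ of $g(D)$ to $\chi(c)$, and each remaining null $\bot$ to $\chi(v(\bot))$. Since $g\preceq v$, this sends $g(d)$ to $\chi(v(d))$ for every node $d$ of $D$. It is thus a homomorphism from $g(D)$ to $\chi(v(D))$, which in turn maps onto each quotient given by Lemma 4.2. Tree queries are preserved by homomorphisms, so the false ones remain false. ∎

### 4.3 Datalog and FO rewritings

With this bound available, we can follow the pattern of Gheerbrant et al. [2023]: pass the required equalities as parameters, and check that they identify no two constants.

Let $\bar z=z_1z_1'\cdots z_kz_k'$, and let $\sim_{\bar z}$ be the equivalence relation generated by the pairs $(z_i,z_i')$. For a regular language $K$, take a deterministic automaton with initial state $\iota$ and transition function $\delta$. For all states $r$, letters $a$ and $i\le k$, write the following linear rules, in which variables range over the nodes of $D$:
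$$\begin{aligned}
P_\iota(\bar z,x,x)&\leftarrow\\
P_{\delta(r,a)}(\bar z,x,y')&\leftarrow P_r(\bar z,x,y),\ a(y,y')\\
P_r(\bar z,x,z_i')&\leftarrow P_r(\bar z,x,z_i)\\
P_r(\bar z,x,z_i)&\leftarrow P_r(\bar z,x,z_i').
\end{aligned}$$
Let $K^{\bar z}(x,y)$ be the disjunction of $P_r(\bar z,x,y)$ over the accepting states. It says that the quotient $D/{\sim_{\bar z}}$ has a $K$-walk between the classes of $x$ and $y$. For finite $K$ it is FO-definable, because at most $k$ uses of the last two rules are needed at each position. In particular, taking $K=\{\varepsilon\}$ shows that $\sim_{\bar z}$ is FO-definable.

Obtain $Q^{\bar z}$ from $Q$ by replacing each atom $K$ by $K^{\bar z}$. With $k$ from Proposition 4.3, define
$$\begin{aligned}
\mathit{comp}(\bar z)&:=\forall x\,y\ \big(x\sim_{\bar z}y\wedge\neg\mathit{Null}(x)\wedge\neg\mathit{Null}(y)\to x=y\big),\\
\mathit{poss}_Q(\bar x)&:=\exists\bar z\ \big(\mathit{comp}(\bar z)\wedge Q^{\bar z}(\bar x)\big).
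\end{aligned}$$
Let $Q_\subseteq(\bar x,\bar x')$ be the negation of $\mathit{poss}$ for the query $Q(\bar x)\wedge\neg Q(\bar x')$.

**Theorem 4.4 (Rewriting).** *Let $Q$ be a Boolean combination of tree queries with regular languages. Assume that all these languages are loop-bounded, or that $D$ is a Codd table. Then*

- *$\bar a$ is a certain answer if and only if $D\models\neg\mathit{poss}_{\neg Q}(\bar a)$;*
- *$\bar a$ is a best answer if and only if $D\models\forall\bar x\,\big(Q_\subseteq(\bar a,\bar x)\to Q_\subseteq(\bar x,\bar a)\big)$.*

*If all the languages are finite, both rewritings are first-order.*

*Proof.* We show that $D\models\mathit{poss}_Q(\bar a)$ if and only if $\mathsf{Supp}(Q,D,\bar a)\neq\emptyset$.

If $\bar z$ witnesses $\mathit{poss}_Q(\bar a)$, each class of $\sim_{\bar z}$ contains at most one constant. Send its nulls to that constant, or to a new constant specific to the class if it has none. For this valuation $v$, the graph $v(D)$ is isomorphic to $D/{\sim_{\bar z}}$, so $v$ is in the support.

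Conversely, take $g$ from Proposition 4.3. The relation $g(d)=g(d')$ on the nodes of $D$ is generated by at most $k$ pairs, and identifies no two constants. These pairs, padded with trivial ones, witness $\mathit{poss}_Q(\bar a)$.

Applied to $\neg Q$, this equivalence gives the first statement. Applied to $Q(\bar x)\wedge\neg Q(\bar x')$, it shows that $Q_\subseteq$ defines inclusion of supports, which gives the second. ∎

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, $\mathrm{CertainAnswer}(Q)$ and $\mathrm{BestAnswer}(Q)$ are in NL.*

### 4.4 Non-rewritability in FO

If $L$ is regular and infinite, the pumping lemma gives words $u,s,w$ with $s\neq\varepsilon$ and $us^*w\subseteq L$. We fix them for the rest of this section. The following standard observation completes Figure 1.

**Proposition 4.6.** *For infinite regular $L$, certain and best answers to $L(x,y)$ are NL-hard and not FO-rewritable, already without nulls.*

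*Proof.* Take an instance of directed reachability. Replace its edges by paths labelled $s$. Add a path labelled $u$ from $p$ to the source, and a path labelled $w$ from the target to $q$. Then $L(p,q)$ holds if and only if the target is reachable.

Add also a disjoint path labelled $usw$. The query now has an answer, so its certain, best and ordinary answers coincide. The reduction is first-order, and reachability is not in $\mathrm{AC}^0$. ∎

### 4.5 Cyclic queries and keys

The rewritings of Gheerbrant et al. [2023] allow cyclic conjunctive queries and keys. Neither can be freely combined with an infinite regular language. Under a key, certainty refers to the valuations whose result satisfies it.

**Proposition 4.7.** *Let $L$ be infinite and regular. With marked nulls, certain answers are coNP-complete for*

1. *some Boolean combination of a query in $\mathrm{BT}(L)$ and the query $\exists x\,\mathsf n(x,x)$;*
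2. *some query in $\mathrm{BT}(L)$, under the single key $\mathsf n(x,y)\wedge\mathsf n(x,y')\to y=y'$.*

*Proof.* Membership follows by guessing a valuation. For hardness, take a CNF formula with clauses $C_1,\dots,C_n$, and constants $d_0,\dots,d_n,z$. Add:

- a path labelled $u$ from $p$ to $d_0$, and one labelled $w$ from $d_n$ to $q$;
- for each literal of $C_i$, a null with a path labelled $s$ to $d_i$;
- $\mathsf c$-edges between the nulls of opposite literals;
- an $\mathsf h$-edge from $z$ to each $d_i$, and an $\mathsf h'$-edge back.

Consider, at $(p,q)$, the query
$$L(x,y)\ \to\ \exists x'y'\ \{\mathsf{hch'}\}(x',y').$$
Call a valuation *admissible* if it sends each null of $C_i$ to $d_{i-1}$ or outside $D$. Under such a valuation, the premise holds if and only if every clause $C_i$ has a null placed on $d_{i-1}$. The conclusion holds if and only if two placed nulls stand for opposite literals. So some admissible valuation falsifies the query exactly when the formula is satisfiable. In that case we may place one null per clause and send the others to distinct new constants.

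It remains to enforce admissibility while allowing these last valuations. For (1), add $\mathsf n$-edges from each null of $C_i$ to every other node except $d_{i-1}$, and add $\exists x\,\mathsf n(x,x)$ as a disjunct of the conclusion. For (2), add an $\mathsf n$-loop at every constant, and an $\mathsf n$-edge from each null of $C_i$ to $d_{i-1}$. ∎

## 5 Future work

We have classified the languages $\mathrm{BT}(L)$, and a hard language still contains easy queries. A classification of individual queries remains open, even for inclusion of supports of the single atom $L(x,y)$. The proof of Theorem 3.5 needs several negated atoms.

The number $k$ of parameter pairs in our rewritings comes from Ramsey's theorem, and it determines the degree of the polynomial running time. An implementation would need the true value of $k$, at least for the simple expressions common in graph query languages.

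Finally, our walks follow edges forwards only. With inverse edges, a null in a Codd table can be both an arrival and a departure, so the second case of Lemma 4.1 no longer applies. It would be interesting to know whether the gap between Codd tables and marked nulls survives for two-way path queries.

## References

- Abiteboul, S., Kanellakis, P. and Grahne, G. 1991. On the representation and querying of sets of possible worlds. *Theoretical Computer Science* 78.
- Bagan, G., Bonifati, A. and Groz, B. 2020. A trichotomy for regular simple path queries on graphs. *Journal of Computer and System Sciences* 108.
- Barceló, P., Libkin, L. and Reutter, J. 2014. Querying regular graph patterns. *Journal of the ACM* 61.
- Cano Gómez, A. and Pin, J.-É. 2004. Shuffle on positive varieties of languages. *Theoretical Computer Science* 312.
- Denis, F., Lemay, A. and Terlutte, A. 2002. Residual finite state automata. *Fundamenta Informaticae* 51.
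- Feder, T. and Vardi, M. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28.
- Fellows, M., Hermelin, D., Rosamond, F. and Vialette, S. 2009. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410.
- Gabow, H., Maheshwari, S. and Osterweil, L. 1976. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2.
- Gheerbrant, A. and Libkin, L. 2015. Certain answers over incomplete XML documents: extending tractability boundary. *Theory of Computing Systems* 57.
- Gheerbrant, A., Libkin, L., Rogova, A. and Sirangelo, C. 2023. Querying incomplete data: complexity and tractability via Datalog and first-order rewritings. arXiv:2310.12694.
- Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM* 54.
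- Imieliński, T. and Lipski, W. 1984. Incomplete information in relational databases. *Journal of the ACM* 31.
- Immerman, N. 1988. Nondeterministic space is closed under complementation. *SIAM Journal on Computing* 17.
- Libkin, L. 2018. Certain answers meet zero-one laws. In *PODS*.
- Martens, W., Niewerth, M. and Popp, T. 2023. A trichotomy for regular trail queries. *Logical Methods in Computer Science* 19.
- Mendelzon, A. and Wood, P. 1995. Finding regular simple paths in graph databases. *SIAM Journal on Computing* 24.
- Wagner, K. 1987. More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science* 51.
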